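# A Hard Phase for Iterative Markovian Fitting: Exponential Lower Bounds for Schrödinger Bridge Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting (IMF) and its discrete-time version (D-IMF) converge to the Schrödinger Bridge (SB), and solvers built on them run a handful of iterations. We prove that the number of iterations required can be exponential in the dimension $D$. This happens at a fixed volatility, from the standard independent coupling, and with exact projections.

One cause is a hard phase: a range of volatilities in which the SB correlates its endpoints strongly, while a Markovian projection almost never creates a correlated pair. The hard phase occurs even when the two marginals coincide and satisfy a dimension-free log-Sobolev inequality. There, D-IMF with one intermediate time needs $e^{cD}$ iterations, and continuous-time IMF has no KL contraction factor better than $1-e^{-cD}$.

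For a family of multimodal marginals we prove more. Every combination of discrete or continuous Markovian projections, at arbitrary volatilities and on arbitrary grids, together with damping and subexponential minibatch optimal transport, needs $e^{cD}$ steps.

## 1 Introduction

IMF [20, 16] computes the SB by alternating Markovian and reciprocal projections. Gushchin et al. [10] introduced D-IMF, which needs only a few intermediate times, in principle just one. They proved convergence, observed an exponential rate for Gaussians, and left the rate as an open problem.

Geometric rates have since been proved on finite state spaces [21], and for strongly or weakly log-concave marginals at large volatility [9]. The rate in [21] depends on the smallest probabilities in the model, and the assumptions of [9] are restrictive for data distributions. So the question behind the open problem remains: **does Markovian fitting solve the SB problem in a number of iterations polynomial in the natural parameters?** For Iterative Proportional Fitting (IPF) [7], the marginal error obeys such a bound for all marginals with bounded support [13].

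**Contributions.** We show that for Markovian fitting the answer is no.

1. **Hard phase.** For a general class of marginals, we find a range of volatilities in which nearly independent couplings form a trap, although the SB is far from independent (§3.1, §3.2). The constant in the trapping threshold is optimal.
2. **Isoperimetry does not help.** The trap occurs for $p_0=p_1$ generated by a random one-layer network. This distribution has connected support and a dimension-free log-Sobolev constant (§3.3).
3. **Schedules do not help.** For mixtures with many modes, an exponential lower bound holds for exact IMF and for exact D-IMF on every grid. It also holds for all their combinations with annealing, damping and minibatch optimal transport (§3.4).

**Notations.** The marginals $p_0,p_1$ are supported in the centered ball of radius $R$ in $\mathbb R^D$, and $\Pi$ is the set of their couplings. We write $(x,y)$ for a pair of endpoints. Total variation is $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For finite measures, we say that $\mu\le\nu$ *up to* $\delta$ if $(\mu-\nu)_+$ has mass at most $\delta$. The standard Gaussian density is $\varphi$, and
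$$L(z,v)=\frac{\varphi(z-v)}{\varphi(z)}=e^{\langle z,v\rangle-\|v\|^2/2}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Background

We recall the fitting procedures (§2.1) and the problem they solve (§2.2).

### 2.1 Continuous and Discrete Iterative Markovian Fitting

**Reciprocal processes.** For $q\in\Pi$, the process $T_q$ draws $(X_0,X_1)\sim q$ and joins the two points by a Brownian bridge with volatility $\epsilon>0$. Thus
$$X_t=(1-t)X_0+tX_1+\sqrt{\epsilon t(1-t)}\,\xi,$$
where $\xi$ is a standard Gaussian vector independent of the endpoints.

**Discrete Markovian projection [10].** Fix a grid $\mathcal T=\{t_1<\dots<t_N\}\subset(0,1)$, and put $t_0=0$, $t_{N+1}=1$. The projection $M$ is the Markov chain whose consecutive pairs $(X_{t_n},X_{t_{n+1}})$ have the same laws as under $T_q$. We join its consecutive states by Brownian bridges.

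**Continuous Markovian projection [20, 16].** We denote this case by $\mathcal T=(0,1)$. Here $M$ is the law of
$$dX_t=\frac{\mathbb E_{T_q}[X_1\mid X_t]-X_t}{1-t}\,dt+\sqrt\epsilon\,dW_t,\qquad X_0\sim p_0 .\tag{1}$$
It has the same one-time marginals as $T_q$. In this case we assume that $p_0,p_1$ have bounded densities and that $\mathrm{KL}(q\|p_0\otimes p_1)<\infty$. Every operation considered below preserves this finiteness.

**The iteration.** Let $\Phi(q)=\Phi_{\epsilon,\mathcal T}(q)\in\Pi$ be the law of $(X_0,X_1)$ under $M$. Both IMF and D-IMF are the iteration $q^{k+1}=\Phi(q^k)$. With exact projections and $q^0\in\Pi$, the bidirectional implementations [20, 10, 12] produce the same sequence.

### 2.2 Schrödinger Bridge Problem

The static SB $q^*$ is the minimizer over $\Pi$ of
$$J(q)=\mathrm{KL}(q\|p_0\otimes p_1)+\frac{1}{2\epsilon}\mathbb E_q\|x-y\|^2 .\tag{2}$$
For $q\in\Pi$ we have $\mathrm{KL}(q\|q^*)=J(q)-J(q^*)$; see [14].

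The first IPF iterate $q^{\rm IPF}$ starts from the Wiener process and replaces its terminal marginal by $p_1$. Its conditional laws are $q^{\rm IPF}(dx\mid y)\propto e^{-\|x-y\|^2/2\epsilon}p_0(dx)$. It therefore minimizes $J$ among all laws with second marginal $p_1$, and $J(q^{\rm IPF})\le J(q^*)$.

## 3 Lower Bounds for Markovian Fitting

In §3.1 we introduce a class of marginals and describe its SB. In §3.2 we state the trapping theorem, and in §3.3 we apply it to log-Sobolev marginals. In §3.4 we treat arbitrary schedules. All proofs are in Appendix B.

### 3.1 Incoherent marginals

**Definition 3.1 (Incoherence).** Two vectors $x,v$ are *aligned* if $|\langle x,v\rangle|>\kappa R^2$. The pair $p_0,p_1$ is *$(\kappa,H)$-incoherent* if
$$p_i\{x:\ x\text{ is aligned with }v\}\le e^{-H}\qquad\text{for } i=0,1\text{ and all }v\in\operatorname{supp}p_0\cup\operatorname{supp}p_1 .$$

The simplest example is a *codebook*: $p_0=p_1$ is uniform on $e^H$ points of norm $R$, no two of which are aligned. In general, $e^H$ measures the number of essentially different samples.

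**Proposition 3.2 (The SB aligns its endpoints when $R^2/\epsilon$ exceeds $H$).** *Let $p_0,p_1$ be $(\kappa,H)$-incoherent and supported in $\{\|x\|^2\ge(1-\kappa)R^2\}$. Suppose that $(1-2\kappa)R^2/\epsilon>H$. Let $q$ be a law with $J(q)\le H+h$, and let $u$ be its mass on non-aligned pairs. Then*
$$u\le\frac{h+\log2}{(1-2\kappa)R^2/\epsilon-H},\qquad \frac{\mathbb E_q\|x-y\|^2}{2\epsilon}\le uH+h+\log 2 .$$

If some coupling has $J\le H+h$, the proposition applies to both $q^*$ and $q^{\rm IPF}$. For a codebook, the identity coupling gives $h=0$.

### 3.2 Main Theorem

Markovian projection does not detect this alignment until $R^2/\epsilon$ is twice as large.

**Theorem 3.3 (Nearly independent couplings form a trap when $R^2/\epsilon$ is below $2H$).** *Fix $\gamma\in(0,1)$. Put $\kappa=\gamma^2/200$ and $\eta=\gamma^2H/100$, and assume $\eta\ge1$. Let $p_0,p_1$ be $(\kappa,H)$-incoherent, with*
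$$R^2/\epsilon\le 2(1-\gamma)H .$$
*Let $\operatorname{exc}(q)$ be the mass of $(q-e^{8\eta}p_0\otimes p_1)_+$, and let $\delta=C\gamma^{-2}e^{-\eta}$.*

*(a) If $\mathcal T=\{1/2\}$, then $\operatorname{exc}(\Phi(q))\le\operatorname{exc}(q)+\delta$ for every $q\in\Pi$.*

*(b) Let $\mathcal T$ be any finite grid containing $1/2$, or let $\mathcal T=(0,1)$. If $\operatorname{exc}(q)=0$, there is $\tilde q\in\Pi$ with*
$$\mathrm{TV}(\tilde q,\Phi(q))\le\delta,\qquad e^{-2\eta}p_0\otimes p_1\le\tilde q\le e^{8\eta}p_0\otimes p_1 .$$

Every coupling satisfies
$$q(\text{aligned pairs})\le \operatorname{exc}(q)+e^{8\eta-H}.\tag{3}$$
So, for marginals covered by both results, the range $H<R^2/\epsilon<2H$ is a **hard phase**. The SB lives on aligned pairs, and the iteration creates such pairs at an exponentially small rate.

Informally, the factor $2$ arises as follows. Aligning $y$ with $x$ costs entropy $H$ and saves transport cost $R^2/\epsilon$. A Markovian projection, however, can link $x$ to $y$ only through $X_{1/2}$. This is a Gaussian observation that carries about $R^2/(2\epsilon)$ nats on each endpoint, and identifying an endpoint takes $H$ nats.

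**The constant $2$ is optimal.** Take a codebook with $\epsilon=1$ and $(1-4\kappa)^2R^2\ge2(1+\gamma)H$. Let $q=p_0\otimes p_1$ and $\mathcal T=\{1/2\}$, so that $Z=2X_{1/2}=x+y+\xi$. By Gaussian tail bounds, the set of codewords $v$ with $\langle Z,v\rangle\ge(1-2\kappa)R^2$ equals $\{x,y\}$, except with probability at most $2e^{-\kappa^2R^2/2}+e^{-\gamma H}$. By symmetry, the two new endpoints are i.i.d. given $Z$. Hence, after a single iteration, they coincide with probability at least $1/2-o(1)$ as $H\to\infty$.

### 3.3 The hard phase for log-Sobolev marginals

Incoherence does not require separated modes. Recall that $p$ has log-Sobolev constant at most $C_{\rm LS}$ if $\mathrm{Ent}_p(f^2)\le C_{\rm LS}\,\mathbb E_p\|\nabla f\|^2$ for all smooth $f$.

**Theorem 3.4 (Exponential slowdown under dimension-free isoperimetry).** *For every $D\ge C$ and $\epsilon>0$ there is a distribution $p$ on $\mathbb R^D$ with the following properties. It has a bounded density and log-Sobolev constant at most $C\epsilon$. Its support is connected and lies in the ball of radius $R$, where $c\epsilon D\le R^2\le C\epsilon D$. For $p_0=p_1=p$, both $q^*$ and $q^{\rm IPF}$ satisfy $\mathbb E\|x-y\|^2\le0.01R^2$.*

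*Call a coupling $q$ **far** if $\mathbb E_q\|x-y\|^2\ge1.9R^2$ and $\mathrm{TV}(q,q^*)\ge0.99$. Let $q^0\in\Pi$ satisfy $q^0\le e^{cD}p\otimes p$.*

*(a) For $\mathcal T=\{1/2\}$, the exact D-IMF iterates $q^k$ are far for all $k\le e^{cD}$.*

*Now let $\mathcal T$ be any finite grid containing $1/2$, or let $\mathcal T=(0,1)$.*

*(b) There are $q^1,q^2,\ldots\in\Pi$ with $\mathrm{TV}(q^{k+1},\Phi(q^k))\le e^{-cD}$ such that $q^k$ is far for every $k\ge0$.*

*(c) If $\mathrm{KL}(\Phi(q)\|q^*)\le(1-\theta)\,\mathrm{KL}(q\|q^*)$ for all $q\in\Pi$ of finite divergence, then $\theta\le e^{-cD}$.*

The condition on $q^0$ covers both initializations used in [10]. The independent coupling satisfies it, and a minibatch coupling with batch size $b$ is at most $b\,p\otimes p$.

The distribution $p$ is a slightly thickened image of the uniform law on a ball under the map
$$g\mapsto(\cos\langle\omega_j,g\rangle,\ \sin\langle\omega_j,g\rangle)_j .$$
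The theorem holds with probability $1-e^{-cD}$ over Gaussian weights $\omega_j$.

### 3.4 Annealing, finer grids and minibatches

Theorem 3.4 fixes the volatility, so one might hope to escape by varying it. We now allow this, along with two other common modifications.

**Definition 3.5 (Fitting scheme).** A *fitting scheme with batch size $b$* is a sequence that starts at $q^0=p_0\otimes p_1$. Each later term is obtained from earlier terms by one of three operations.

1. **Projection.** Apply $\Phi_{\epsilon',\mathcal T}$ with any $\epsilon'>0$ and any finite grid, or with $\mathcal T=(0,1)$.
2. **Mixing.** Take a convex combination.
3. **Minibatch re-pairing.** Draw $b'\le b$ independent pairs $(x_i,y_i)$ from an earlier term. Choose a doubly stochastic matrix $P$ by any rule, and output $(x_i,y_j)$ with probability $P_{ij}/b'$.

All choices may depend on $p_0$ and $p_1$. The definition includes IMF, D-IMF, damped IMF [6], any annealing schedule, and exact or entropic minibatch optimal transport [22, 5] at any step.

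**Theorem 3.6 (Every fitting scheme needs exponentially many steps).** *For every $D\ge C$ there are marginals $p_0,p_1$ with bounded densities, supported in the ball of radius $\sqrt D$, and a set $G$ of pairs, with the following properties.*

*(a) For every $\epsilon\in(0,1]$, both $q^*(G)\ge0.995$ and $q^{\rm IPF}(G)\ge0.995$. The same bound holds for the optimal transport plan.*

*(b) Every fitting scheme with batch size $b\le e^{cD}$ satisfies $q^k(G)\le(k+1)e^{-cD}$ for all $k$.*

*In particular, $\mathrm{TV}(q^k,q^*)\ge0.99$ for all $k\le e^{cD/2}$.*

All operations in this theorem are exact.

### 3.5 Relation to Prior Works

Convergence of Markovian fitting is studied in [20, 16, 10, 12], and upper bounds on its rate are proved in [21, 9, 12]. We know of no earlier lower bound that is exponential in the dimension.

**Hard phase.** A factor $2$ between a second-moment threshold and the true threshold is classical in the random energy model [8]. Truncating likelihood ratios to reach the true threshold is standard for spiked Gaussian models [17, 15], and Lemma B.3 is an argument of that type. Biroli et al. [2] use the random energy model to locate the time at which a diffusion model commits to a training point. What is new here is that the SB and the Markovian projection obey different thresholds, and that the gap persists under iteration.

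**Isoperimetry.** Hertrich, Chambolle and Delon [11] construct non-optimal fixed points of rectified flow, using disconnected supports. They suggest, with numerical support, that IMF slows down as $\epsilon\to0$. Reu et al. [19] show that noiseless reflow can memorize its pairs, and they propose noise as a remedy. In Theorem 3.4 the support is connected, the volatility is fixed, and the initialization is standard. There is no conflict with [9], which assumes a form of log-concavity and a sufficiently large volatility. Our construction uses the random Fourier features of Rahimi and Recht [18].

**Schedules.** Chambolle and Hertrich [5] study the limit points of reflow combined with minibatch optimal transport. Theorem 3.6 concerns positive noise, where IMF has the correct limit, and bounds from below the time needed to approach it.

## 4 Discussion

**Potential impact.** No iteration bound polynomial in $D$, $R$ and $1/\epsilon$ holds for IMF or D-IMF with general marginals. Adding the log-Sobolev constant to these parameters does not give a polynomial contraction rate either. In our examples every iterate has exactly the right marginals, so a test of sample quality cannot detect the failure.

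The SB is easy to describe in both examples, and a single exact IPF step already finds the correlated pairs. The obstacle thus comes from Markovian fitting itself. A guarantee for data-to-data translation has to use further structure of the data, the inductive bias of the learned model, or an operation outside Definition 3.5.

Limitations are discussed in Appendix A.

## A Limitations and Future Work

**Exact trajectories on connected supports.** In Theorem 3.4 we control the exact trajectory only for $\mathcal T=\{1/2\}$. For finer grids and for continuous time, we bound the contraction factor of the exact map, and we obtain a trapped trajectory after perturbations of size $e^{-cD}$. Removing these perturbations is open. Theorem 3.6 needs no perturbation, but its marginals have disconnected supports.

**Scope.** The constants are far from optimal, and we make no claim about any particular dataset. The reference process is isotropic Brownian motion. Our results do not cover projections onto restricted model classes.

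## B Proofs

### B.1 Auxiliary Results

The first lemma describes a Markovian projection from each of its two ends.

**Lemma B.1 (Two-sided representation).** *Let $X\sim M$, the Markovian projection of $T_q$ on $\mathcal T$. Each $X_t$ has the same law as under $T_q$. For $t\in(0,1)$ and $s=t/(1-t)$,*
$$\frac{X_t}{1-t}=X_0+\int_0^s a_r\,dr+\sqrt\epsilon\,W_s,\tag{4}$$
$$\frac{X_t}{t}=X_1+\int_0^{1/s}a'_r\,dr+\sqrt\epsilon\,W'_{1/s}.\tag{5}$$
*Here $W$ is a standard Brownian motion for a filtration in which $X_0$ is known at time $0$. The process $a$ is progressive for that filtration and takes values in the convex hull of $\operatorname{supp}p_1$. The same holds for $W'$, $X_1$, $a'$ and $\operatorname{supp}p_0$.*

*The drifts can be chosen to satisfy (i). For a finite grid, they can instead be chosen to satisfy (ii), on an enlarged probability space.*

*(i) For $r=(1-t)/t$, the vector $a'_r$ has the law of $\mathbb E_{T_q}[X_0\mid\mathcal G]$ for some $\sigma$-field $\mathcal G\subset\sigma(X_u:u\ge t)$.*

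*(ii) Each grid interval carries a hidden pair $(x^n,y^n)$ with law $q$. On that interval, $a=y^n$ and $a'=x^n$.*

*Proof.* Suppose that $dX_t=(a-X_t)\,dt/(1-t)+\sqrt\epsilon\,d\widetilde W_t$. Then
$$d\,\frac{X_t}{1-t}=a\,\frac{dt}{(1-t)^2}+\sqrt\epsilon\,\frac{d\widetilde W_t}{1-t}.$$
Since $ds=dt/(1-t)^2$, this gives (4). The same computation in reversed time gives (5). It remains to find such equations in both directions.

**Finite grids.** For $n=0,\dots,N$, take a block $(x^n,y^n,X_{[t_n,t_{n+1}]})$ distributed as $(X_0,X_1,X_{[t_n,t_{n+1}]})$ under $T_q$. Glue the blocks along the shared values $X_{t_n}$, making the blocks on the two sides conditionally independent given $X_{t_n}$. The resulting path has law $M$.

Given the earlier blocks and $(x^n,y^n)$, the path in block $n$ follows a Brownian bridge towards $y^n$ at time $1$. The construction is symmetric under time reversal, so (ii) follows.

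For (i), project the backward drift onto the backward filtration of $X$, using the innovation theorem. This replaces $x^n$ by $\mathbb E[x^n\mid X_{[t,t_{n+1}]}]$. This variable depends only on block $n$, so it has the same law as its counterpart under $T_q$.

**Continuous time.** The forward equation is (1). The measure $M$ has finite entropy relative to the Wiener process started from $p_0$, since $T_q$ does and the projection does not increase this entropy. For a finite-entropy diffusion with drift $v_t$ and marginal densities $\rho_t$, the time reversal has drift $-v_t+\epsilon\nabla\log\rho_t$ [4]. Differentiating the Gaussian mixture $\rho_t$ gives
$$\epsilon\nabla\log\rho_t(z)=\frac{\mathbb E_{T_q}[X_0\mid X_t=z]-z}{t}+\frac{\mathbb E_{T_q}[X_1\mid X_t=z]-z}{1-t}.$$
The backward drift is therefore the first term on the right, which proves (5) and (i). ∎

**Lemma B.2 (Small drift implies Gaussian domination).** *Let $U=\int_0^Sa_r\,dr+\sqrt\epsilon\,W_S$ with $a$ progressive, and let $V$ be known at time $0$. For $E,\eta>0$,*
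$$\mathrm{Law}(V,U)\le e^{E+\eta}\,\mathrm{Law}(V)\otimes\mathcal N(0,\epsilon SI_D)\quad\text{up to}\quad \mathbb P\Big(\frac1\epsilon\int_0^S\|a_r\|^2dr>E\Big)+e^{-\eta}.$$

*Proof.* Let $\tilde a$ equal $a$ until $\epsilon^{-1}\int\|a_r\|^2dr$ reaches $E$, and let it vanish afterwards. Define $\tilde U$ with $\tilde a$ in place of $a$, and put
$$\Lambda=\exp\Big(\frac1{\sqrt\epsilon}\int_0^S\langle\tilde a_r,dW_r\rangle+\frac1{2\epsilon}\int_0^S\|\tilde a_r\|^2dr\Big).$$
By Girsanov's theorem, $(V,\tilde U)$ has the stated product law under $\Lambda^{-1}\mathbb P$. Also $\mathbb E\Lambda\le e^E$, so $\mathbb P(\Lambda>e^{E+\eta})\le e^{-\eta}$. Restricting $\mathbb P$ to the event $\{U=\tilde U,\ \Lambda\le e^{E+\eta}\}$ proves the claim. ∎

We also use the following elementary bound, valid for any nonnegative function $\rho$:
$$\int\rho(z)\,\mathbf 1\{\rho(z)<e^{-\eta}\varphi(z)\}\,dz\le e^{-\eta}.\tag{6}$$

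### B.2 Proofs for Statements in Sections 3.1 and 3.2

*Proof of Proposition 3.2.* The aligned pairs have mass at most $e^{-H}$ under $p_0\otimes p_1$. Data processing gives
$$\mathrm{KL}(q\|p_0\otimes p_1)\ge(1-u)H-\log2 .$$
Together with $J(q)\le H+h$, this is the second bound. On non-aligned pairs, $\|x-y\|^2/2\ge(1-2\kappa)R^2$. Substituting this into the second bound gives the first. ∎

**Conventions for Theorem 3.3.** Rescale space so that $\epsilon=1$, and put $\ell=R^2/2+\gamma H/2$. The assumptions give
$$\kappa R^2\le\eta,\qquad R^2/\eta\le200\gamma^{-2},\qquad \ell-H\le-\gamma H/2\le-50\eta .\tag{7}$$
For $\|v\|\le R$ and standard Gaussian $\xi$, the variable $\log L(v+\xi,v)$ has law $\mathcal N(\|v\|^2/2,\|v\|^2)$. Hence
$$\mathbb P\big(L(v+\xi,v)>e^\ell\big)\le e^{-\gamma^2H^2/(8R^2)}\le e^{-6\eta}.\tag{8}$$

The proof uses two lemmas. The first says that a noisy observation does not identify an endpoint. The second says that a chain passing through such an observation nearly forgets where it started.

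**Lemma B.3 (Endpoints cannot be decoded).** *Let $\nu\le e^{8\eta}p_0$ be a nonzero measure of mass at most $1$, and let $r\in(0,1]$. Put $\bar L(w)=\int L(w,\sqrt r\,x)\,\nu(dx)$, and consider the measure*
$$\mathbf P(dx,dw,dx')=\frac{L(w,\sqrt r\,x)\,L(w,\sqrt r\,x')}{\bar L(w)}\,\varphi(w)\,dw\,\nu(dx)\,\nu(dx').$$
*Thus $w=\sqrt r\,x+\xi$, and $x'$ is a fresh posterior sample given $w$. Then $\mathbf P(|\langle x,x'\rangle|>\eta)\le3e^{-\eta}$.*

*Proof.* The $(x',w)$-marginal is $\nu(dx')\varphi(w-\sqrt r\,x')\,dw$. By (8), the set $\{L(w,\sqrt r\,x')>e^\ell\}$ has mass at most $e^{-6\eta}$. The $w$-marginal has density $\bar L\varphi$. By (6), the set $\{\bar L<e^{-\eta}\}$ has mass at most $e^{-\eta}$.

Outside these two sets,
$$\mathbf P\le e^{\ell+\eta}\varphi(w-\sqrt r\,x)\,dw\,\nu(dx)\,\nu(dx').$$
By incoherence and (7), the right side gives the event $\{|\langle x,x'\rangle|>\eta\}$ mass at most $e^{\ell+9\eta-H}\le e^{-41\eta}$. ∎

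**Lemma B.4 (Forgetting at the midpoint).** *Let $1/2\in\mathcal T$ and $Z=2X_{1/2}$. Suppose that, under $M$,*
$$\mathrm{Law}(Z,X_1)\le e^{3\eta}\varphi(z-y)\,dz\,p_1(dy)\quad\text{up to }\delta_0 .\tag{9}$$
*Then $\Phi(q)\le e^{7\eta}p_0\otimes p_1$ up to $\delta_0+C\gamma^{-2}e^{-\eta}$.*

*Proof.* Let $\rho$ be the density of $Z$. Take the minimum of the two measures in (9), and remove from it the sets $\{L(z,y)>e^\ell\}$ and $\{\rho(z)<e^{-\eta}\varphi(z)\}$. By (8) and (6), this removes mass at most $e^{-3\eta}+e^{-\eta}$. Write what remains as $\rho(z)\,dz\,Q(dy\mid z)$. The kernel $Q$ is dominated by the conditional law of $X_1$ given $Z$, and
$$Q(dy\mid z)\le e^{4\eta}L(z,y)\,\mathbf 1\{L(z,y)\le e^\ell\}\,p_1(dy).$$
By the Markov property at time $1/2$, the measure
$$\mu(A\times dy)=\mathbb E\big[\mathbf 1_A(X_0)\,Q(dy\mid Z)\big]$$
satisfies $\mu\le\Phi(q)$. Its mass is at least $1-\delta_0-2e^{-\eta}$.

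By (4), $Z=X_0+v+W_1$, where $v=\int_0^1a_r\,dr$ lies in the convex hull of $\operatorname{supp}p_1$. The vector $W_1$ is independent of $X_0$, although it need not be independent of $v$.

The function $v\mapsto\int(|\langle v,y\rangle|-\eta)_+\,p_1(dy)$ is convex and is at most $R^2e^{-H}$ on $\operatorname{supp}p_1$. The same bound therefore holds on the convex hull. By Markov's inequality and incoherence, almost surely
$$p_1\{y:\ |\langle X_0+v,y\rangle|>3\eta\}\le(1+R^2/\eta)\,e^{-H}.$$
These values of $y$ contribute to $\mu$ a mass of at most $(1+R^2/\eta)\,e^{4\eta+\ell-H}\le C\gamma^{-2}e^{-\eta}$.

For all other $y$,
$$L(Z,y)=e^{\langle X_0+v,y\rangle}L(W_1,y)\le e^{3\eta}L(W_1,y).$$
Since $\mathbb E[L(W_1,y)\mid X_0]=1$, their contribution to $\mu$ is at most $e^{7\eta}p_0\otimes p_1$. ∎

*Proof of Theorem 3.3.* Stages 1 and 2 verify (9) in the two cases. Stage 3 constructs $\tilde q$.

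**Stage 1: one intermediate time.** For $\mathcal T=\{1/2\}$, the pair $(Z,X_1)$ has the law of $(x+y+\xi,\,y)$ with $(x,y)\sim q$. Write
$$\min(q,\ e^{8\eta}p_0\otimes p_1)=\nu_y(dx)\,p_1(dy).$$
This part of $q$ has mass $1-\operatorname{exc}(q)$, and almost every nonzero $\nu_y$ satisfies the assumptions of Lemma B.3. Its contribution to the law of $(Z,X_1)$ is
$$\bar L_y(z-y)\,\varphi(z-y)\,dz\,p_1(dy),\qquad \bar L_y(w)=\int L(w,x')\,\nu_y(dx').$$

Fix $y$, and work under the measure $\nu_y(dx)\varphi(w-x)\,dw$. Split $\bar L_y(w)=L^++L^-$, where $L^+$ integrates over $\{x':|\langle x,x'\rangle|>\eta\}$ and $L^-$ over its complement.

- Since $\mathbb E\,L(x+\xi,x')=e^{\langle x,x'\rangle}$, the integral of $L^-$ is at most $e^\eta$. So $\{L^->e^{2\eta}\}$ has mass at most $e^{-\eta}$.
- By Lemma B.3 with $r=1$, the integral of $L^+/\bar L_y$ is at most $3e^{-\eta}$. So $\{L^+>\bar L_y/2\}$ has mass at most $6e^{-\eta}$.

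Outside these two sets, $\bar L_y\le2e^{2\eta}\le e^{3\eta}$. Thus (9) holds with $\delta_0=\operatorname{exc}(q)+7e^{-\eta}$, and Lemma B.4 gives (a).

**Stage 2: general grids.** Let $\operatorname{exc}(q)=0$. For $r=(1-t)/t\in(0,1]$, put
$$u_r=\mathbb E_{T_q}[X_0\mid X_{[t,1]}].$$
Given $X_1=y$, this is the posterior mean of $x\sim q(dx\mid y)$ from the observation $w=\sqrt r\,x+\xi$. If $x'$ is a second posterior sample, then
$$\|u_r\|^2=\mathbb E[\langle x,x'\rangle\mid y,w]\le\eta+R^2\,\mathbb P\big(|\langle x,x'\rangle|>\eta\mid y,w\big).$$
Since $q(dx\mid y)\le e^{8\eta}p_0(dx)$, Lemma B.3 gives $\mathbb E(\|u_r\|^2-\eta)_+\le3R^2e^{-\eta}$.

By Lemma B.1(i) and Jensen's inequality, the same bound holds for the backward drift $a'_r$ of $M$. Therefore
$$\mathbb P\Big(\int_0^1\|a'_r\|^2dr>2\eta\Big)\le\frac{3R^2}{\eta}\,e^{-\eta}.$$
Apply Lemma B.2 to (5) at $t=1/2$, with $V=X_1$ and $E=2\eta$. This gives (9) with $\delta_0=C\gamma^{-2}e^{-\eta}$.

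**Stage 3: restoring the marginals.** By Stage 2 and Lemma B.4, the measure $\mu=\min(\Phi(q),e^{7\eta}p_0\otimes p_1)$ has mass at least $1-C\gamma^{-2}e^{-\eta}$. Put $\mu'=(1-e^{-\eta})\mu$. For $i=0,1$, let $r_i$ be $p_i$ minus the corresponding marginal of $\mu'$. Then $e^{-\eta}p_i\le r_i\le p_i$. Both measures have the same mass $\tau\le1$, and $e^{-\eta}\le\tau\le C\gamma^{-2}e^{-\eta}$.

Define
$$\tilde q=\mu'+\tau^{-1}\,r_0\otimes r_1\in\Pi .$$
Its density relative to $p_0\otimes p_1$ lies between $e^{-2\eta}$ and $e^{7\eta}+e^\eta\le e^{8\eta}$. Both $\tilde q$ and $\Phi(q)$ dominate $\mu'$, so $\mathrm{TV}(\tilde q,\Phi(q))\le\tau$. This proves (b). ∎

### B.3 Proofs for Statements in Section 3.3

*Proof of Theorem 3.4.*

**Stage 1: construction.** Take $\gamma=1/4$, so that $\kappa=1/3200$, and put $\alpha=10^{-5}$. For $\sigma>0$, let $\varrho=\sigma^{-1}\sqrt{2\log(1/\alpha)}$. Fix an absolute constant $\sigma$ so large that
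$$\varrho<1/2,\qquad \log(9\sigma/\alpha)\le(1+\alpha)\log(1/\varrho).$$
Put
$$m=\lfloor D/2\rfloor,\qquad d=\big\lfloor m\,\alpha^2/(16\sigma)^2\big\rfloor,\qquad H=d\log(1/\varrho).$$
For large $D$ we have $cD\le H\le CD$.

Let $\omega_1,\dots,\omega_m$ be independent with law $\mathcal N(0,\sigma^2I_d)$, and define
$$F(g)=m^{-1/2}\big(\cos\langle\omega_j,g\rangle,\ \sin\langle\omega_j,g\rangle\big)_{j\le m}\in\mathbb R^D,$$
appending a zero coordinate if $D$ is odd. Then $\|F(g)\|=1$ and $\langle F(g),F(g')\rangle=m^{-1}\sum_j\cos\langle\omega_j,g-g'\rangle$. Let
$$\Delta=\sup_{\|v\|\le2}\Big|\frac1m\sum_j\cos\langle\omega_j,v\rangle-e^{-\sigma^2\|v\|^2/2}\Big| .$$
Symmetrization and the contraction principle, applied to the function $\cos(\cdot)-1$, give $\mathbb E\Delta\le8\sigma\sqrt{d/m}\le\alpha/2$. The bounded differences inequality then gives $\mathbb P(\Delta>\alpha)\le e^{-\alpha^2m/8}$. Also, the matrix with rows $\omega_j$ has operator norm at most $3\sigma\sqrt m$, except with probability $e^{-m/2}$. See [3] for these tools.

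Fix weights for which both bounds hold. Then $\Delta\le\alpha$ and $F$ is $3\sigma$-Lipschitz. Set
$$R^2=\tfrac32\,\epsilon H,\qquad \lambda=R/(1+\alpha).$$
Let $p$ be the law of $x=\lambda(F(g)+\alpha\zeta)$, where $g$ and $\zeta$ are independent and uniform on the unit balls of $\mathbb R^d$ and $\mathbb R^D$. This law has a bounded density and connected support. On its support, $(1-\kappa)R^2\le\|x\|^2\le R^2$.

**Stage 2: isoperimetry and incoherence.** The uniform law on the sphere $S^k$ has log-Sobolev constant $2/k$ [1]. The uniform law on the unit ball of $\mathbb R^k$ is a coordinate projection of the uniform law on $S^{k+1}$, so its constant is at most $2/k$. A $K$-Lipschitz map multiplies the constant by at most $K^2$, and the constant is subadditive under convolution. Hence $p$ has constant at most
$$\lambda^2\Big(\frac{18\sigma^2}{d}+\frac{2\alpha^2}{D}\Big)\le C\epsilon .$$

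If $\|g-g'\|\ge\varrho$, then $|\langle F(g),F(g')\rangle|\le2\alpha$, and so $|\langle x,x'\rangle|\le5\alpha\lambda^2\le\kappa R^2$. For fixed $g'$, the event $\|g-g'\|<\varrho$ has probability at most $\varrho^d=e^{-H}$. Thus $p_0=p_1=p$ is $(\kappa,H)$-incoherent.

**Stage 3: the SB.** Partition the unit ball of $\mathbb R^d$ into at most $(9\sigma/\alpha)^d\le e^{(1+\alpha)H}$ cells, each contained in a ball of radius $\alpha/(3\sigma)$. Draw a cell with probability proportional to its volume. Then generate $x$ and $y$ independently, with latent points uniform in that cell.

This coupling has divergence at most $(1+\alpha)H$ from $p\otimes p$, and it satisfies $\|x-y\|\le4\alpha R$. Therefore
$$J(q^{\rm IPF})\le J(q^*)\le(1+\alpha)H+12\alpha^2H\le(1+2\alpha)H .$$
Apply Proposition 3.2 with $h=2\alpha H$, taking $D$ so large that $\log2\le\alpha H$. Both $q^*$ and $q^{\rm IPF}$ give mass at most $7\alpha$ to non-aligned pairs. Both satisfy
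$$\mathbb E\|x-y\|^2\le20\alpha\epsilon H\le0.01R^2 .$$

**Stage 4: the iterates.** On non-aligned pairs, $\|x-y\|^2\ge2(1-2\kappa)R^2$. Hence, by Stage 3, every coupling with aligned mass at most $0.005$ is far.

Theorem 3.3 applies with $\eta=H/1600\ge cD$. If the constant $c$ in the statement is small enough, then $\operatorname{exc}(q^0)=0$. For $\mathcal T=\{1/2\}$, Theorem 3.3(a) gives $\operatorname{exc}(q^k)\le k\delta$, and (3) proves (a). Iterating Theorem 3.3(b) proves (b).

For (c), take the sequence just constructed for (b). Let $f$ and $\tilde f$ be the densities of $\Phi(q^k)$ and $q^{k+1}$ relative to $p\otimes p$. By convexity and the bound $|\log\tilde f|\le8\eta$,
$$\int\tilde f\log\tilde f-\int f\log f\le\int(\tilde f-f)\log\tilde f\le16\eta\delta .$$
The cost terms in (2) differ by at most $2R^2\delta/\epsilon$. So $K_k=\mathrm{KL}(q^k\|q^*)$ satisfies
$$K_{k+1}\le(1-\theta)K_k+CH\delta .$$
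The value $K_0$ is finite, and Pinsker's inequality gives $K_k\ge1$ for all $k$. Letting $k\to\infty$ yields $\theta\le CH\delta\le e^{-cD}$. ∎

### B.4 Proofs for Statements in Section 3.4

**Construction.** Let $m=\lfloor D/3\rfloor$ and $n=\lceil e^{m/500}\rceil$. By Hoeffding's inequality and a union bound, for large $m$ there are $u_1,\dots,u_n\in\{\pm1\}^m$ with $|\langle u_i,u_j\rangle|\le m/10$ for $i\ne j$.

Split $\mathbb R^D$ into three blocks of size $m$, padding with zeros if necessary. Let $A_i$ and $B_i$ be the unit balls centered at $(u_i,u_i,0)$ and $(u_i,0,u_i)$. Let $p_0$ be uniform on $\bigcup_iA_i$, let $p_1$ be uniform on $\bigcup_iB_i$, and put
$$G=\bigcup_iA_i\times B_i,\qquad R=\sqrt{3m}.$$

We use the test directions $v_i=(0,u_i,0)$ and $w_i=(0,0,u_i)$. For $j\ne i$,
$$\begin{aligned}|\langle x,w_i\rangle|&\le\sqrt m&&\text{for }x\in\operatorname{supp}p_0,\\ |\langle y,w_i\rangle-m|&\le\sqrt m&&\text{for }y\in B_i,\\ |\langle y,w_i\rangle|&\le m/10+\sqrt m&&\text{for }y\in B_j .\end{aligned}\tag{10}$$
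The same bounds hold for $v_i$ with the two marginals exchanged.

**Lemma B.5 (No projection creates matched pairs).** *For every $q\in\Pi$, every $\epsilon>0$ and every $\mathcal T$,*
$$\Phi_{\epsilon,\mathcal T}(q)(G)\le q(G)+e^{-cm}.$$

*Proof.* Put $\eta=(\log n)/6\ge m/3000$ and $S=\eta\epsilon/R^2$. We index times by $s=t/(1-t)$. Let $I$ and $I'$ be the labels with $X_0\in A_I$ and $X_1\in B_{I'}$, so that $G=\{I=I'\}$. Call an event *negligible* if its probability is at most $Ce^{-cm}$. There are three cases.

**Case 1: $S\ge10$, and some time in $\mathcal T$ has $s\in[1/S,S]$.** The process forgets its starting point at this time. Put
$$Z=\frac{X_t}{\sqrt{\epsilon t(1-t)}},\qquad \hat y=\sqrt{s/\epsilon}\;y .$$
In (5) we have $\epsilon^{-1}\int_0^{1/s}\|a'_r\|^2dr\le R^2/(\epsilon s)\le\eta$. Lemma B.2 gives
$$\mathrm{Law}(Z,X_1)\le e^{2\eta}\varphi(z-\hat y)\,dz\,p_1(dy)\quad\text{up to }e^{-\eta}.$$
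By (6), after removing a further mass of at most $e^{-\eta}$, the conditional law of $X_1$ given $Z$ is at most $e^{3\eta}L(Z,\hat y)\,p_1(dy)$.

By (4), $Z=v+\xi$, where $v=(X_0+\int_0^sa_r\,dr)/\sqrt{\epsilon s}$ and $\xi=W_s/\sqrt s$. The vector $\xi$ is standard Gaussian and independent of $X_0$. Moreover $|\langle v,\hat y\rangle|\le(1+s)R^2/\epsilon\le2\eta$, so $\mathbb E[L(Z,\hat y)\mid X_0]\le e^{2\eta}$.

By the Markov property, $\Phi(q)\le e^{5\eta}p_0\otimes p_1$ up to $2e^{-\eta}$. Hence
$$\Phi(q)(G)\le e^{5\eta}/n+2e^{-\eta}=3e^{-\eta}.$$

**Case 2: $S\ge10$, and no time in $\mathcal T$ has $s\in[1/S,S]$.** The grid is then finite, and one grid interval covers $[1/S,S]$. Use Lemma B.1(ii), and let $(x,y)\sim q$ be the hidden pair of that interval.

Take the time $s=S$. The variables
$$\sqrt\epsilon\,\langle W_S,w_I\rangle/S\qquad\text{and}\qquad\sqrt\epsilon\,\langle W'_{1/S},w_{I'}\rangle$$
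are centered Gaussians, because $W$ is independent of $I$ and $W'$ is independent of $I'$. Each has variance $\epsilon m/S=mR^2/\eta\le9000m$. Outside a negligible event, both are at most $m/4$ in absolute value.

Suppose that these bounds hold and that $I=I'$. Then (5) and (10) give
$$\langle X_t/t,\,w_I\rangle\ge\tfrac34m-2\sqrt m .$$
If $y\notin B_I$, then (4), divided by $S$, gives
$$\langle X_t/t,\,w_I\rangle\le\frac{\sqrt m}{S}+\frac{m+\sqrt m}{S^2}+\frac m{10}+\sqrt m+\frac m4\le0.36\,m+2\sqrt m .$$
Here the second term accounts for the drift on $[0,1/S]$. For large $m$ the two bounds are incompatible, so $y\in B_I$.

The time-reversed argument, with $v_I$ in place of $w_I$, gives $x\in A_I$ outside another negligible event. Thus $I=I'$ implies $(x,y)\in G$, up to a negligible event. This proves the claim in Case 2.

**Case 3: $S<10$.** Now $\epsilon\le\epsilon_0:=90000$. Take the fixed time with $s=1/\epsilon_0$, which need not belong to $\mathcal T$. Define a decoder and a set by
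$$i(z)=\arg\max_i\langle z,v_i\rangle,\qquad \Gamma=\{z:\ \langle z/t,\,w_{i(z)}\rangle\ge m/2\}.$$

Equation (4) holds under $M$, and it holds under $T_q$ with $a_r=X_1$. In both cases, for $j\neq I$, the quantity $\langle X_t/(1-t),\,v_I-v_j\rangle$ is at least $0.9m-4\sqrt m$ plus a noise term. Given $X_0$, this term is a centered Gaussian with variance at most $4\epsilon sm\le4m$. So under both measures,
$$\mathbb P\big(i(X_t)\ne I\big)\le n\,e^{-m/32},$$
which is negligible.

Under $M$, equation (5) shows that $\langle X_t/t,w_{I'}\rangle$ is at least $m-(1+\epsilon_0)\sqrt m$ plus a centered Gaussian with variance at most $\epsilon_0^2m$. Hence $I=I'$ implies $X_t\in\Gamma$, up to a negligible event.

Under $T_q$, we have $X_t/t=X_1+\epsilon_0X_0+\sqrt{\epsilon\epsilon_0}\,\xi$, with $\xi$ independent of the endpoints. If $I\ne I'$, then $\langle X_t/t,w_I\rangle$ is at most $m/10+(1+\epsilon_0)\sqrt m$ plus a centered Gaussian with variance at most $\epsilon_0^2m$. Hence $I\ne I'$ implies $X_t\notin\Gamma$, up to a negligible event.

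Since $X_t$ has the same law under $M$ and $T_q$,
$$\Phi(q)(G)\le\mathbb P(X_t\in\Gamma)+Ce^{-cm}\le q(G)+Ce^{-cm}.$$
In all three cases, decreasing $c$ absorbs the prefactor for large $m$. ∎

*Proof of Theorem 3.6.* **Part (a).** On $G$ we have $\|x-y\|^2=2m+O(\sqrt m)$. On all other pairs in the product of the supports, $\|x-y\|^2\ge3.8m-O(\sqrt m)$. The uniform law on $G$ belongs to $\Pi$ and has divergence $\log n$ from $p_0\otimes p_1$.

Compare this law with $q=q^*$ or $q=q^{\rm IPF}$ in (2). We obtain
$$1.8\,m\,\big(1-q(G)\big)\le2\epsilon\log n+O(\sqrt m).$$
For $\epsilon\le1$ and large $m$, this gives $1-q(G)\le0.005$. Comparing transport costs gives the same inequality, with $\epsilon=0$, for the optimal transport plan.

**Part (b).** All three operations preserve $\Pi$, and $q^0(G)=1/n$. We bound the effect of each operation on the mass of $G$.

- A projection increases it by at most $e^{-cm}$, by Lemma B.5.
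- Mixing does not increase its maximum over the earlier terms.
- In a minibatch drawn from $q$, the points $x_i$ and $y_j$ are independent for $i\ne j$, so $(x_i,y_j)\in G$ with probability $1/n$. Since $P_{ij}\le1$, the output gives $G$ mass at most $q(G)+b/n$.

By induction,
$$q^k(G)\le\frac1n+k\max\Big(e^{-cm},\frac bn\Big).$$
If $b\le\sqrt n$, this is at most $(k+1)e^{-cD}$ for a smaller absolute constant $c$. The total variation bound follows from (a) and (b). ∎
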